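# Reverse Cross-Fitting for Persistent Time Series: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciganovic, D'Amario and Tancioni (2026) derive the oracle limit law of Double Machine Learning with Reverse Cross-Fitting for a stationary series and a fixed number of folds, assuming that the conditional bias of the plug-in score is negligible. We replace that assumption by a condition that does not involve the learner. It bounds the *leakage*, the total squared predictability of held-out innovations from the training sample and the past. In partially linear regression, the estimator is valid for every learner with held-out error $o_p(T^{-1/4})$ if and only if the leakage is $O_p(\sqrt T)$. Stationarity, mixing, time reversibility and buffers are not required, and the number of folds $K$ may grow. For nonlinear recursive autoregressions of any dimension with smooth shocks, we prove that the leakage is $O_p(K)$ under stability and $O_p(K\log T)$ under unit roots or long memory. In a Gaussian autoregression, the resulting limits on $K$ are sharp.

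## 1. Introduction

Double Machine Learning (DML) combines an orthogonal score with sample splitting, so that an accurate nuisance learner can be used without analyzing how it works (Chernozhukov et al., 2018). Its leading example is the partially linear regression (PLR)

$$
y_t=\theta_0d_t+g_0(X_t)+\epsilon_t,\qquad d_t=m_0(X_t)+\xi_t,\qquad t=1,\dots,T, \tag{1.1}
$$

with $E[\epsilon_t\mid X_t,d_t]=E[\xi_t\mid X_t]=0$. In a time series, splitting does not make the training and evaluation samples independent. The usual response is to delete observations between them (Semenova et al., 2023).

Ciganovic, D'Amario and Tancioni (2026), henceforth CDT, propose Reverse Cross-Fitting (RCF), which leaves no such buffer. Early blocks are scored with nuisances trained on later data, and late blocks with nuisances trained on earlier data. Their main theorem gives the oracle normal limit for a stationary series and fixed $K$. Its central hypothesis, *conditional stability*, is that the conditional bias of the plug-in score is $o_p(T^{-1/2})$. This is the bias that a buffer is meant to remove. It remains to determine for which processes the buffer can be dropped.

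Our answer has three parts. First, we show that a single quantity, the leakage, governs the validity of RCF. Its being $O_p(\sqrt T)$ is sufficient for the conclusion of CDT (Theorem 2.1). In the PLR it is also necessary, even for root-$T$ consistency, if all accurate learners are to be covered (Theorem 2.2).

Second, we bound the leakage of nonlinear, time-varying autoregressions in terms of their impulse responses (Theorem 3.1). The bound does not involve the number of variables, and it covers unit roots and long memory. In a Gaussian AR(1), the largest permissible order of $K$ is exactly $\sqrt T$ for a stable root and $\sqrt T/\log T$ for a unit root. With fixed $K$, an explosive root is permissible exactly when it is $1+O(T^{-1/2})$.

Third, we verify the condition for $\beta$-mixing processes, including those with serially correlated errors (Theorem 3.2).

The closest results for arbitrary learners rely on both mixing and a buffer. Ballinari and Wehrli (2026) use fixed $K$, $\beta$-mixing and a diverging buffer. Gonçalves et al. (2026) delete neighboring blocks under geometric mixing. Yu et al. (2026) let dependence strengthen with the dimension, at the price of a buffer that grows with it. Quaini (2026) allows any number of refits, with forward training, a gap and geometric mixing. Without a buffer, Lunde (2019) studies inference after model selection under weak dependence. Balkus et al. (2026) study the empirical process centered at its mean given the training data; that mean is the term at issue here. Cao and Leung (2025) avoid splitting by restricting attention to stable learners.

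Several of our tools are borrowed. Martingale arguments for sequentially trained nuisances appear in Luedtke and van der Laan (2016). Quaini (2026) combines truncation with a split of the dates into residue classes, as we do. The leakage is a discrete analog of the energy of the information drift in the enlargement of filtrations (Amendinger et al., 1998). Theorem 3.1 adapts the integration by parts of Bismut (1984) and Elworthy and Li (1994).

Section 2 establishes the condition, Section 3 verifies it, and Section 4 concludes. Appendix A contains all proofs.

## 2. Inference without conditional stability

The observations $W_1,\dots,W_T$ are random vectors, and the controls $X_t$ are a function of $W_t$. Their law and dimension may change with $T$, as may $K\in\{2,\dots,T\}$. Norms are Euclidean or Frobenius unless marked otherwise. Constants $C$ do not depend on $T$.

### 2.1. Folds and information sets

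Split the dates into consecutive blocks $B_1,\dots,B_K$ whose lengths differ by at most one, and put $n=\lceil T/K\rceil$. As in CDT, the auxiliary sample of fold $k$ consists of

- all later blocks if $k<(K+1)/2$ (a *backward* fold);
- all earlier blocks if $k>(K+1)/2$ (a *forward* fold);
- all other blocks if $k=(K+1)/2$ (the *central* fold).

Let $\mathcal A_k$ be the $\sigma$-field it generates. For an integer $1\le\ell\le T$ and $t\in B_k$, define

$$
\mathcal G_t=\mathcal A_k\vee\sigma(X_t)\vee\sigma(W_s:s\in B_k,\ s\le t-\ell). \tag{2.1}
$$

The lag $\ell$ is a device of the analysis, and no observation is deleted. The basic choice is $\ell=1$. For a local projection at horizon $h$ we take $\ell=h+1$.

### 2.2. The estimators

The score $\psi(W_t;\theta,\eta)$ is affine in $\theta$ and depends on $\eta$ through $\eta(X_t)$. Both $\theta$ and $\eta(X_t)$ have fixed dimension. A learner supplies a prediction $\hat\eta_t$ of $\eta_0(X_t)$, with error $\Delta_t=\hat\eta_t-\eta_0(X_t)$.

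A learner is *ordinary* if $\hat\eta_t=\hat\eta^{(k)}(X_t)$ for $t\in B_k$, where $\hat\eta^{(k)}$ is computed from the auxiliary sample. Any tuning rule is allowed, and the sample may be read in either direction. A learner is *admissible* if $\hat\eta_t$ is $\mathcal G_t$-measurable. This larger class also allows predictions that use earlier observations of the block. An independent random seed can be added to every $\mathcal A_k$ without affecting the results.

Write the fitted score as $\hat\psi_t+\hat J_t(\theta-\theta_0)$, and let $\psi_t^\star=\psi(W_t;\theta_0,\eta_0)$. Let $\hat\theta_k$ set the sum of the fitted scores over $B_k$ to zero. The estimator of CDT is

$$
\hat\theta=\frac1K\sum_{k=1}^K\hat\theta_k .
$$

The pooled estimator $\tilde\theta$ sets the sum over all dates to zero. We treat both, because they can behave differently for large $K$ even with independent data (Velez, 2024).

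### 2.3. Assumptions and leakage

Let $\nu=\nu_T\ge1$ measure the accuracy of the learner. The usual $o_p(T^{-1/4})$ rate corresponds to $\nu=\sqrt T$.

**Assumption 2.1 (Oracle score).** $T^{-1/2}\sum_t\psi_t^\star\Rightarrow\mathcal N(0,\Sigma)$, and $E\|\sum_{t\in B_k}\psi_t^\star\|^2\le C|B_k|$ for every $k$.

**Assumption 2.2 (Smoothness and accuracy).** There is an expansion $\hat\psi_t=\psi_t^\star+G_t\Delta_t+r_t$, where the matrix $G_t$ is a function of $W_t$ that does not depend on the learner, and:

(i) $\max_t\|G_t\|_{L_q}\le C_G$ for some $q\in(2,\infty]$ and some constant $C_G>0$;

(ii) $T^{-1}\sum_t\|\Delta_t\|^2=o_p(1/\nu)$ and $T^{-1}\sum_t\|r_t\|=o_p(T^{-1/2})$;

(iii) $\kappa(\ell):=\ell^{1-2/q}T^{2/q}=O(\nu)$.

**Assumption 2.3 (Jacobian).** Let $\hat A_k=(K/T)\sum_{t\in B_k}\hat J_t$. For a nonsingular matrix $A$: (i) $K^{-1}\sum_k\hat A_k\to_pA$; (ii) $\sum_k\|\hat A_k-A\|^2\to_p0$.

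Assumption 2.1 follows from CDT's invariance principle and summable autocovariances. For fixed $K$, Assumption 2.3 follows from their Jacobian conditions. Assumption 2.2 differs from theirs in two respects. At $\nu=\sqrt T$ and fixed $\ell$, it asks for four moments of $G_t$. It also measures accuracy on the held-out observations, since a nonstationary series has no common marginal law. Theorem 3.2(c) derives this accuracy from a population $L_2$ rate in the stationary mixing case.

Define the **leakage** by

$$
\mathcal I_T=\sum_{t=1}^T\|\mu_t\|^2,\qquad \mu_t=E[G_t\mid\mathcal G_t]. \tag{2.2}
$$

Neyman orthogonality says that $E[G_t\mid X_t]=0$. The leakage measures how much of this property is lost once the training sample and the past of the block are known.

In the PLR, $\eta_0=(m_0,\ g_0+\theta_0m_0)$ and $\psi=\{y-g-\theta(d-m)\}(d-m)$. With $\Delta_t=(\Delta_t^m,\Delta_t^g)^\top$,

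$$
\psi_t^\star=\xi_t\epsilon_t,\quad G_t=(\theta_0\xi_t-\epsilon_t,\ -\xi_t),\quad r_t=\Delta_t^m\Delta_t^g-\theta_0(\Delta_t^m)^2,\quad \hat J_t=-(\xi_t-\Delta_t^m)^2. \tag{2.3}
$$

**Remark 2.1 (The conditions that are removed).** CDT support conditional stability by the sufficient condition $E[G_t\mid X_t,\mathcal A_k]=0$. This fails in backward folds of a Gaussian AR(1), as (A.6) shows. They also impose a conditional short-memory bound, which can be written

$$
E\Big[\Big(\sum_{t\in B_k}\big\|G_t-E[G_t\mid\mathcal A_k]\big\|_{\rm op}\Big)^2\,\Big|\,\mathcal A_k\Big]=O_p(|B_k|).
$$

For i.i.d. data with nonconstant $G_t$, the left side is of order $|B_k|^2$, so the bound fails even there. We use neither condition. We do not use time reversibility either; it can matter only for the accuracy of a particular learner.

### 2.4. Asymptotic properties

The first lemma holds for every process. Its proof reads the backward folds from the middle of the sample to the beginning, and the dates within each fold from left to right. In that order the information sets increase, which yields martingales for any $K$.

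**Lemma 2.1 (Centered remainder).** *Suppose Assumption 2.2(i) holds. Let $\Delta_t$ be $\mathcal G_t$-measurable, with $\sum_t\|\Delta_t\|^2=O_p(s_T^2)$ for constants $s_T>0$. Put $M_k=\sum_{t\in B_k}(G_t-\mu_t)\Delta_t$. Then*

$$
\Big\|\sum_kM_k\Big\|+\Big(\sum_k\|M_k\|^2\Big)^{1/2}=O_p\big(s_T\sqrt{\kappa(\ell)}\big).
$$

*The statement also holds with $o_p$ in both places.*

**Lemma 2.2 (Linearization).** *Let $S_k=\sum_{t\in B_k}\hat\psi_t$. Under Assumption 2.3(i) and (ii), respectively,*

$$
\sqrt T(\tilde\theta-\theta_0)=-\{A^{-1}+o_p(1)\}\frac1{\sqrt T}\sum_kS_k,
$$

$$
\sqrt T(\hat\theta-\theta_0)=-A^{-1}\frac1{\sqrt T}\sum_kS_k+o_p(1)\Big(\frac1T\sum_k\|S_k\|^2\Big)^{1/2}.
$$

**Theorem 2.1 (Small leakage gives the oracle law).** *Suppose the learner is admissible, Assumptions 2.1–2.3 hold, and $\mathcal I_T=O_p(\nu)$. Then*

$$
\sqrt T(\hat\theta-\theta_0)=-A^{-1}\frac1{\sqrt T}\sum_{t=1}^T\psi_t^\star+o_p(1)\ \Rightarrow\ \mathcal N\big(0,A^{-1}\Sigma(A^{-1})^\top\big).
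$$

*The same holds for $\tilde\theta$ without Assumption 2.3(ii).*

*Suppose also that $T^{-1}\sum_t\|\hat J_t\|^2=O_p(1)$, and take an integer bandwidth $w=o(T)$ with $\kappa(w)=O(\nu)$. If the Bartlett estimator of $\Sigma$ is consistent when computed from the oracle scores, it is consistent when computed from the fitted scores at the estimate.*

The converse holds for each process separately. Call a learner *accurate* if $T^{-1}\sum_t\|\Delta_t\|^2=o_p(1/\nu)$.

**Theorem 2.2 (Small leakage is necessary).** *Consider the PLR with fixed $\theta_0$, fixed $\ell$ and $\nu\ge\sqrt T$. Suppose $\xi_t$ and $\epsilon_t$ have uniformly bounded fourth moments, Assumption 2.1 holds, and $T^{-1}\sum_t\xi_t^2\to_p\sigma^2>0$. The following are equivalent:*

*(a) $\mathcal I_T=O_p(\nu)$;*

*(b) $\sqrt T(\tilde\theta-\theta_0)\Rightarrow\mathcal N(0,\Sigma/\sigma^4)$ for every accurate admissible learner;*

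*(c) $\sqrt T(\tilde\theta-\theta_0)=O_p(1)$ for every accurate admissible learner.*

*The equivalence also holds for $\hat\theta$ if*

$$
K=O(\nu)\quad\text{and}\quad\sum_k\Big(\frac KT\sum_{t\in B_k}\xi_t^2-\sigma^2\Big)^2\to_p0. \tag{2.4}
$$

*Finally, suppose $(W_t,\xi_t,\epsilon_t)_{t\le T}$ is jointly Gaussian, $X_t$ includes the date, and $\mu_t$ is $\mathcal A_k\vee\sigma(X_t)$-measurable for $t\in B_k$. Then "admissible" may be replaced by "ordinary", and (a) is equivalent to $E\mathcal I_T=O(\nu)$.*

If $\xi_t^2$ is covariance-stationary with mean $\sigma^2$ and absolutely summable autocovariances, the sum in (2.4) has mean $O(K^2/T)$. Condition (2.4) then holds for every $K=o(\sqrt T)$.

## 3. Leakage in dynamic systems

### 3.1. Recursive autoregressions

Let $Y_t\in\mathbb R^p$ follow

$$
Y_t=F_t(Y_t,Y_{t-1},\dots,Y_1;Z)+u_t,\qquad t=1,\dots,T+h. \tag{3.1}
$$

The random element $Z$ is independent of the shocks. It can contain presample values and strictly exogenous regimes. The system is recursive: coordinate $a$ of $F_t$ involves only the first $a-1$ coordinates of $Y_t$. Put $\mathcal F_t=\sigma(Z,u_1,\dots,u_t)$. Let $\mathcal F_t^-$ be generated by $\mathcal F_{t-1}$ and a given, possibly empty, subset of the coordinates of $u_t$.

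**Assumption 3.1 (Smooth recursive system).**

(i) For each value of $Z$, $F_t$ is continuously differentiable. The lag derivatives $D_{t,l}=\partial F_t/\partial Y_{t-l}$ and impulse responses $R_{t,s}=\partial Y_t/\partial u_s$ satisfy, everywhere and for finite nonrandom $a_l,b_i$,

$$
\|D_{t,l}\|_{\rm op}\le a_l\quad(l\ge1),\qquad \|R_{s+i,s}\|_{\rm op}\le b_i\quad(i\ge0).
$$

(ii) The scalar shocks $u_{t,a}$ are independent. Each has an absolutely continuous density $f$ with $\int(f')^2/f\le C_F$. Each satisfies the Poincaré inequality $\operatorname{Var}\varphi(u_{t,a})\le C_P\,E\varphi'(u_{t,a})^2$ for bounded $C^1$ functions $\varphi$.

(iii) $W_t$ is a function of $Z$ and $(Y_s:\max(1,t-L)\le s\le t+h)$. Moreover, $X_t$ is $\mathcal F_t^-$-measurable and $E[G_t\mid\mathcal F_t^-]=0$.

Part (ii) holds for Gaussian, logistic and Laplace shocks, and for finite Gaussian mixtures. Part (iii) is sequential exogeneity. It permits lagged and contemporaneous controls, latent components of $Y_t$, and outcomes dated $t+h$.

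**Theorem 3.1 (Dimension-free leakage bound).** *Under Assumptions 2.2(i) and 3.1, with $\ell=h+1$,*

$$
E\mathcal I_T\le KC_G^2\Big\{L+2h+(h+1)C_PC_F\sum_{j=1}^n\mathcal E_j\Big\}, \tag{3.2}
$$

*where*

$$
\mathcal E_j=\sum_{i\ge1}\Big(\sum_{m=0}^{\min(i,j)-1}\min\Big\{1,\frac{i-m}j\Big\}\,a_{i-m}b_m\Big)^2 .
$$

*If $L,h,C_P,C_F$ are bounded, then, whatever the dimension $p$:*

*(a) (Stability.) If $\sum_lla_l\le C$ and $\sum_ib_i^2/(i+1)\le C$, then $E\mathcal I_T=O(K)$.*

*(b) (Unit roots.) If $\sum_lla_l\le C$ and $\sup_ib_i\le C$, then $E\mathcal I_T=O\{K(1+\log n)\}$.*

*(c) (Long memory.) If $a_l\le Cl^{-1-\delta}$ and $b_i\le C(i+1)^{\delta-1}$ for a fixed $\delta\in(0,1)$, then $E\mathcal I_T=O\{K(1+\log n)\}$.*

The rates in (c) are those of fractional integration of order $\delta$. The idea of the proof is that the effect of a shock on dates at least $j$ periods ahead can be reproduced by small changes in later shocks, of total squared size at most $\mathcal E_j$. The future therefore reveals little about that particular shock, even when its effect is permanent.

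**Corollary 3.1 (PLR with persistent controls).** *Let (1.1) be the last two equations of (3.1), with policy preceding outcome and $h=0$. Let $X_t$ consist of the other current variables and a bounded number of lags of $Y_t$. Suppose Assumption 3.1(i)–(ii) holds with bounded $C_P,C_F$, together with the conditions of (a), (b) or (c) above. Suppose $(\xi_t,\epsilon_t)$ has a fixed centered law with four moments. If $K=O(\sqrt T/\log T)$, then every admissible learner with held-out root mean squared error $o_p(T^{-1/4})$ gives*

$$
\sqrt T(\hat\theta-\theta_0)\Rightarrow\mathcal N\big(0,\ E\epsilon_t^2/E\xi_t^2\big).
$$

Consider the Gaussian SVAR used by CDT, with autoregressive matrix $\Phi$ and lower-triangular impact matrix $P$. Write $P=P_0\Lambda$, with $P_0$ unit lower triangular and $\Lambda$ diagonal. Multiplying the system by $P_0^{-1}$ puts it in the form (3.1), with $a_1=\|P_0^{-1}\Phi\|_{\rm op}$ and $b_i=\|\Phi^iP_0\|_{\rm op}$. Case (b) applies whenever $\|P\|_{\rm op}$, $\|P^{-1}\|_{\rm op}$ and $\sup_i\|\Phi^i\|_{\rm op}$ are bounded. This allows any number of unit and near-unit roots.

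Mixing coefficients admit no such dimension-free bound. For $p$ independent copies of a stationary Gaussian AR(1) with nonzero root, the $\beta$-coefficient at each fixed lag tends to one as $p\to\infty$.

### 3.2. Sharp thresholds

**Corollary 3.2 (Gaussian autoregression).** *In (1.1), let $\theta_0=0$, $d_t=\xi_t$ and $y_t=\phi y_{t-1}+\epsilon_t$, with $y_0=0$ and independent standard normal shocks. Let $W_t=(y_t,d_t,X_t)$ with $X_t=(t,y_{t-1})$, and let $\phi=\phi_T\in[-2,2]$. Then $\sqrt T\tilde\theta\Rightarrow\mathcal N(0,1)$ for every ordinary learner with held-out root mean squared error $o_p(T^{-1/4})$ if and only if*

$$
K\Big(1+\log\sum_{i=0}^{n-1}\phi^{2i}\Big)=O(\sqrt T). \tag{3.3}
$$

*The same equivalence holds for $\hat\theta$ when $K=o(\sqrt T)$.*

| Design | Condition (3.3) is equivalent to |
|---|---|
| Fixed $\phi\in(-1,1)$ | $K=O(\sqrt T)$ |
| $\phi=1$ | $K=O(\sqrt T/\log T)$ |
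| Fixed $K$ and $\phi_T\ge1$ | $\phi_T=1+O(T^{-1/2})$ |

In particular, the restriction on $K$ in Corollary 3.1 cannot be relaxed.

### 3.3. Mixing processes

Let $\beta(j)$ be the supremum over $s$ of the total variation distance between the joint law of $(W_t)_{t\le s}$ and $(W_t)_{t\ge s+j}$ and the product of their laws. It may depend on $T$. The next result needs no structural model.

**Theorem 3.2 (Mixing without a buffer).** *Suppose Assumption 2.2(i) holds.*

*(a) If $E[G_t\mid X_t]=0$, then for every $\ell$ and $K$,*

$$
E\mathcal I_T\le C\Big\{T\beta(\ell)^{1-2/q}+K\sum_{j=1}^n\beta(j)^{1-2/q}\Big\}.
$$

*(b) Let $K$ and $\ell$ be fixed and $q\ge4$. If $E[G_t\mid X_t,W_1,\dots,W_{t-\ell}]=0$ and $\beta(\lceil\sqrt T\rceil)\to0$, then $\mathcal I_T=O_p(\sqrt T)$.*

*(c) Let the series be strictly stationary, with $K$ fixed and $\beta(\lceil T^{1/4}\rceil)\to0$. Suppose an ordinary learner satisfies $\|\hat\eta^{(k)}-\eta_0\|_{L_2(P_X)}=o_p(T^{-1/4})$ and $\|\hat\eta^{(k)}(x)-\eta_0(x)\|\le\bar F(x)$, where $\bar F$ is nonrandom and $E\bar F(X_t)^2\le C$. Then it is accurate with $\nu=\sqrt T$.*

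In (a), suppose $4<q<\infty$ and $\beta(j)\le Cj^{-q/(q-4)}$. The choice $\ell=\lceil T^{(q-4)/(2q-4)}\rceil$ gives $\kappa(\ell)=O(\sqrt T)$ and $E\mathcal I_T=O(\sqrt T+K)$. The leakage condition thus holds for $K=O(\sqrt T)$, with serially correlated errors allowed. For a fixed $\beta$-mixing process, parts (b) and (c) require no rate of mixing.

## 4. Conclusions

Whether RCF works for all accurate learners is a property of the process and the folds, and the leakage measures it exactly in the PLR. The condition holds for smooth recursive systems of any dimension, including integrated and long-memory ones, and it permits the number of folds to grow almost as fast as $\sqrt T$.

The results take the accuracy of the learner as given. They concern affine scores that use the nuisance through its value at the controls, so they do not cover every score treated with buffers. The converse constructs an unfavorable learner from the law of the data. A particular algorithm may still succeed beyond the threshold, but its accuracy alone cannot guarantee this.

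## Appendix A: Proofs of Results

We use the following standard facts.

- *Hoeffding's lemma.* A centered variable $\zeta$ confined to an interval of length $2c$ satisfies $Ee^{\lambda\zeta}\le e^{\lambda^2c^2/2}$.
- *Khintchine's inequality.* For independent uniform signs, $E|\sum_k\varepsilon_kx_k|\ge(\sum_kx_k^2/3)^{1/2}$.
- *Tensorization.* If each factor of a product law has Poincaré constant at most $C_P$, then $\operatorname{Var}\varphi\le C_PE\|\nabla\varphi\|^2$ under the product.
- *Berbee's (1979) lemma.* Suppose the law of $(W,U)$ is at total variation distance $b$ from the product of its marginals. On an enlarged space there is a copy $U^*$ of $U$, independent of $W$, with $P(U^*\ne U)=b$.

### Proof of Lemma 2.1

The dimensions are fixed, so we may take $G_t$ to be a single row. Put $Q=\sum_t\|\Delta_t\|^2$ and $\kappa=\kappa(\ell)$.

**Step 1 (Ordering the dates).** Group the dates by the type of their fold (backward, central or forward) and by their residue modulo $\ell$. This gives at most $3\ell$ classes. Order the forward and central classes chronologically. Order each backward class by decreasing block index, and chronologically within a block. If $t$ precedes $t'$ in a class, then

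$$
\mathcal G_t\vee\sigma(W_t)\subset\mathcal G_{t'}. \tag{A.1}
$$

For dates in the same block, this follows from $t\le t'-\ell$. Otherwise, the auxiliary sample of $t'$ contains both the block of $t$ and the auxiliary sample of $t$.

**Step 2 (Truncation).** Let $\tau=C_G(T/\ell)^{1/q}$, $G_t'=G_t1\{\|G_t\|\le\tau\}$ and $G_t''=G_t-G_t'$. Then

$$
\tau^2\ell=C_G^2\kappa,\qquad \sum_tE\|G_t''\|^2\le C_G^2\kappa. \tag{A.2}
$$

The second bound uses $E\|G_t''\|^2\le C_G^q\tau^{2-q}$ for finite $q$, and $G_t''=0$ for $q=\infty$. By Cauchy–Schwarz,

$$
\sum_t\big|(G_t''-E[G_t''\mid\mathcal G_t])\Delta_t\big|=O_p(s_T\sqrt\kappa).
$$

It remains to treat $M_k'=\sum_{t\in B_k}\zeta_t$, where $\zeta_t=(G_t'-E[G_t'\mid\mathcal G_t])\Delta_t$.

**Step 3 (Exponential bound).** Given $\mathcal G_t$, the variable $\zeta_t$ is centered and lies in an interval of length $2\tau\|\Delta_t\|$. Fix $\lambda>0$ and signs $\varepsilon_1,\dots,\varepsilon_K$, and let $k(t)$ be the fold of $t$. For a class $\mathcal C$, set

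$$
U_{\mathcal C}=\sum_{t\in\mathcal C}\big(\lambda\varepsilon_{k(t)}\zeta_t-\tfrac12\lambda^2\tau^2\|\Delta_t\|^2\big).
$$

By (A.1), all earlier summands are $\mathcal G_t$-measurable. Successive conditioning and Hoeffding's lemma give $Ee^{U_{\mathcal C}}\le1$, hence $EU_{\mathcal C}^+\le1$. Summing over the classes, for both $\varepsilon$ and $-\varepsilon$, yields

$$
E\Big(\lambda\Big|\sum_k\varepsilon_kM_k'\Big|-\tfrac12\lambda^2\tau^2Q\Big)^+\le6\ell. \tag{A.3}
$$

**Step 4 (Conclusion).** Take $\lambda=\sqrt\ell/(\tau s_T)$. With all signs positive, (A.3) gives

$$
\Big|\sum_kM_k'\Big|\le\tfrac12\lambda\tau^2Q+O_p(\ell/\lambda)=O_p(s_T\sqrt\kappa).
$$

Now average (A.3) over the signs. By Jensen's and Khintchine's inequalities, it remains true with $\{\sum_k(M_k')^2/3\}^{1/2}$ in place of the absolute value. This bounds the second term of the lemma. Finally, $Q=o_p(s_T^2)$ implies $Q=O_p(\bar s_T^2)$ for some $\bar s_T=o(s_T)$, which gives the $o_p$ version. $\square$

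### Proof of Lemma 2.2

With probability tending to one,

$$
\sqrt T(\tilde\theta-\theta_0)=-\Big(\frac1K\sum_k\hat A_k\Big)^{-1}\frac1{\sqrt T}\sum_kS_k,
$$

which proves the first claim. Under Assumption 2.3(ii), $\max_k\|\hat A_k-A\|=o_p(1)$. All $\hat A_k$ are therefore invertible with probability tending to one, and $\sum_k\|\hat A_k^{-1}-A^{-1}\|^2=o_p(1)$. Since

$$
\sqrt T(\hat\theta-\theta_0)=-T^{-1/2}\sum_k\hat A_k^{-1}S_k,
$$

the second claim follows by Cauchy–Schwarz. $\square$

### Proof of Theorem 2.1

**Step 1 (Reduction to the oracle score).** Write

$$
S_k=\sum_{t\in B_k}\psi_t^\star+M_k+\sum_{t\in B_k}\mu_t\Delta_t+\sum_{t\in B_k}r_t. \tag{A.4}
$$

Here $Q=o_p(T/\nu)$ and $\kappa(\ell)=O(\nu)$, so both terms in Lemma 2.1 are $o_p(\sqrt T)$. Also,

$$
\sum_t\|\mu_t\Delta_t\|\le(\mathcal I_TQ)^{1/2}=o_p(\sqrt T),\qquad \sum_t\|r_t\|=o_p(\sqrt T).
$$

Thus $\sum_kS_k=\sum_t\psi_t^\star+o_p(\sqrt T)$. Assumption 2.1 also gives $\sum_k\|S_k\|^2=O_p(T)$. Lemma 2.2 yields both limit laws.

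**Step 2 (Variance estimation).** For a sequence $x_t$, extended by zero outside the sample, the Bartlett estimator is

$$
\mathcal B(x)=\frac1{Tw}\sum_{s\in\mathbb Z}\Big(\sum_{t=s+1}^{s+w}x_t\Big)\Big(\sum_{t=s+1}^{s+w}x_t\Big)^\top .
$$

The seminorm $N(x)=\{\operatorname{tr}\mathcal B(x)\}^{1/2}$ satisfies

$$
N(x)\le\Big(\frac wT\sum_t\|x_t\|^2\Big)^{1/2},\qquad N(x)\le\frac1{\sqrt T}\sum_t\|x_t\|.
$$

Truncate $G_t$ as in (A.2), with $w$ in place of $\ell$. The fitted score differs from $\psi_t^\star$ by

$$
x_t=G_t'\Delta_t+\hat J_t(\hat\theta-\theta_0)+G_t''\Delta_t+r_t .
$$

Apply the first bound to the first two terms and the second bound to the others. This gives

$$
N(x)\le O_p(1)\{\kappa(w)Q/T\}^{1/2}+O_p(\sqrt{w/T})+o_p(1)=o_p(1).
$$

Hence $\|\mathcal B(\psi^\star+x)-\mathcal B(\psi^\star)\|\le N(x)^2+2N(x)N(\psi^\star)=o_p(1)$. The argument for $\tilde\theta$ is identical. $\square$

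### Proof of Theorem 2.2

**Step 1 (The assumptions hold for every accurate learner).** By (2.3), $|r_t|\le C\|\Delta_t\|^2$. Since $\nu\ge\sqrt T$, Assumption 2.2 holds with $q=4$. Put $\alpha_k=(K/T)\sum_{t\in B_k}\xi_t^2$ and $Q_k=(K/T)\sum_{t\in B_k}\|\Delta_t\|^2$. Then

$$
|\hat A_k+\alpha_k|\le2\sqrt{\alpha_kQ_k}+Q_k.
$$

Averaging over $k$ and using Cauchy–Schwarz gives Assumption 2.3(i) with $A=-\sigma^2$. Under (2.4), $\max_k\alpha_k=O_p(1)$ and $\sum_kQ_k=o_p(K/\nu)=o_p(1)$. Squaring and summing then gives Assumption 2.3(ii). Theorem 2.1 shows that (a) implies (b), and (b) implies (c).

**Step 2 (A learner aligned with the leakage).** Suppose (a) fails. Along a subsequence, there are $\gamma=\gamma_T\to\infty$ and $\pi_0>0$ with $P(\mathcal I_T\ge\gamma^3\nu)\ge\pi_0$. Set $\Delta_t=0$ for sample sizes outside this subsequence.

Use the ordered classes of (A.1). Let $I_t^-$ be the sum of $\|\mu_s\|^2$ over the dates preceding $t$ in its class. Define $\omega_t\in[0,1]$ by

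$$
\omega_t\|\mu_t\|^2=\min\{\|\mu_t\|^2,(\gamma^3\nu-I_t^-)^+\},
$$

with $\omega_t=0$ if $\mu_t=0$. Set

$$
\Delta_t=\frac{\sqrt T}{\gamma^2\nu}\,\omega_t\mu_t^\top. \tag{A.5}
$$

By (A.1), the learner $\hat\eta_t=\eta_0(X_t)+\Delta_t$ is admissible. Within a class, $\sum\omega_t\|\mu_t\|^2$ equals the smaller of $\sum\|\mu_t\|^2$ and $\gamma^3\nu$. Therefore

$$
\min(\mathcal I_T,\gamma^3\nu)\le\sum_t\omega_t\|\mu_t\|^2\le3\ell\gamma^3\nu .
$$

It follows that $\sum_t\|\Delta_t\|^2\le3\ell T/(\gamma\nu)$, so the learner is accurate.

**Step 3 (Failure of root-$T$ consistency).** The drift $\Xi=T^{-1/2}\sum_t\mu_t\Delta_t$ has nonnegative summands. It satisfies $\Xi\le3\ell\gamma$ and $P(\Xi\ge\gamma)\ge\pi_0$. By (A.4), Lemma 2.1 and Step 1,

$$
T^{-1/2}\sum_kS_k=\Xi+O_p(1),\qquad \Big(T^{-1}\sum_kS_k^2\Big)^{1/2}=O_p(\gamma).
$$

Lemma 2.2 gives $\sqrt T(\tilde\theta-\theta_0)=\Xi/\sigma^2+o_p(\gamma)$, and the same for $\hat\theta$ under (2.4). Hence (c) fails.

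**Step 4 (The Gaussian case).** Every entry $x$ of $\mu_t$ is Gaussian, so $Ex^4\le3(Ex^2)^2$. Cauchy–Schwarz gives $E\mathcal I_T^2\le3(E\mathcal I_T)^2$. By the Paley–Zygmund inequality, $P(\mathcal I_T\ge E\mathcal I_T/2)\ge1/12$. With Markov's inequality, this shows that (a) is equivalent to $E\mathcal I_T=O(\nu)$.

If that bound fails, take a subsequence on which $\gamma^3:=E\mathcal I_T/\nu\to\infty$, and use (A.5) with $\omega_t=1$. This learner is ordinary, because $X_t$ and the auxiliary sample determine both $t$ and $\mu_t$. It satisfies $\sum_t\|\Delta_t\|^2=O_p\{T/(\gamma\nu)\}$, $\Xi=O_p(\gamma)$ and $P(\Xi\ge\gamma/2)\ge1/12$. The argument of Step 3 applies. $\square$

### Proof of Theorem 3.1

**Step 1 (Reduction to smooth test functions).** Fix a block with last date $e$, and put $t^*=e+1-L$. Set aside its first $h$ and last $L+h$ dates. They contribute at most $C_G^2(L+2h)$ to $E\mathcal I_T$. Every other date $t$ satisfies $t+h<t^*$ and

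$$
\mathcal G_t\subset\mathcal H:=\mathcal F_t^-\vee\sigma(Y_s:s\ge t^*).
$$

In a forward fold, $\mathcal G_t\subset\mathcal F_t^-$ and $\mu_t=0$. For the other folds, let $G$ be an entry of $G_t$. We bound

$$
\|E[G\mid\mathcal H]\|_{L_2}=\sup\{E[GH]:H\in L_2(\mathcal H),\ EH^2\le1\}.
$$

By density, it suffices to take for $H$ a finite sum of products of a bounded $\mathcal F_t^-$-measurable variable and a smooth, compactly supported function of $(Y_{t^*},\dots,Y_{T+h})$. As a function of the shocks outside $\mathcal F_t^-$, such an $H$ is bounded and $C^1$, with bounded gradient. Let $H_s=E[H\mid\mathcal F_s]$, defined by integrating out the later shocks.

**Step 2 (Reproducing a shock by later shocks).** Fix $s\in\{t,\dots,t+h\}$ and put $j=t^*-s\ge1$. Let $v$ be a unit vector supported on the coordinates of $u_s$ outside $\mathcal F_t^-$. With $\rho_i=\min(i/j,1)$, define

$$
z_i=\rho_iR_{s+i,s}v,\qquad c_i=\sum_{m=0}^{i-1}(\rho_i-\rho_m)D_{s+i,i-m}R_{s+m,s}v .
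$$

Differentiating (3.1) gives $R_{s+i,s}=\sum_{m=0}^iD_{s+i,i-m}R_{s+m,s}$ for $i\ge1$. Consequently,

$$
z_0=0,\qquad z_i=\sum_{m=0}^iD_{s+i,i-m}z_m+c_i\quad(i\ge1).
$$

This is the linearization of (3.1) when each $u_{s+i}$, $i\ge1$, moves in direction $c_i$. Its solution is unique, because $I-D_{s+i,0}$ is unit lower triangular. For $i\ge j$ we have $z_i=R_{s+i,s}v$. The chain rule therefore gives, pointwise,

$$
v^\top\nabla_{u_s}H=\sum_{i\ge1}c_i^\top\nabla_{u_{s+i}}H .
$$

For $m<i$, the difference $\rho_i-\rho_m$ vanishes if $m\ge j$ and lies in $[0,\min\{1,(i-m)/j\}]$ otherwise. Thus $\sum_i\|c_i\|^2\le\mathcal E_j$.

**Step 3 (Integration by parts).** Order the scalar shocks by date and then by coordinate. By recursiveness, coordinate $c_{i,a}$ depends only on $Z$ and the shocks preceding $u_{s+i,a}$. Let $\varsigma_{i,a}=-(f'/f)(u_{s+i,a})$, where $f$ is the density of that shock. This variable has mean zero and variance at most $C_F$. Integrating by parts in each scalar shock gives

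$$
v^\top\nabla_{u_s}H_s=E\Big[H\sum_{i,a}c_{i,a}\varsigma_{i,a}\,\Big|\,\mathcal F_s\Big].
$$

There are no boundary terms, since $f$ and $f'$ are integrable and $H$ is bounded. The terms $c_{i,a}\varsigma_{i,a}$ are martingale differences, so their sum has conditional second moment at most $C_F\mathcal E_j$. Apply Cauchy–Schwarz and take the supremum over $v$. For the gradient in the coordinates of $u_s$ outside $\mathcal F_t^-$, we obtain

$$
E\|\nabla H_s\|^2\le C_F\,\mathcal E_{t^*-s}\,EH^2 .
$$

**Step 4 (Poincaré inequality).** Put $H^-=E[H\mid\mathcal F_t^-]$. The increments $H_t-H^-$, $H_{t+1}-H_t,\dots,H_{t+h}-H_{t+h-1}$ are orthogonal. Applying the tensorized Poincaré inequality conditionally to each gives

$$
E(H_{t+h}-H^-)^2\le C_PC_F\,EH^2\sum_{s=t}^{t+h}\mathcal E_{t^*-s}.
$$

Since $G$ is $\mathcal F_{t+h}$-measurable and $E[G\mid\mathcal F_t^-]=0$, we have $E[GH]=E[G(H_{t+h}-H^-)]$. Use Cauchy–Schwarz, take the supremum over $H$, and sum over the entries of $G_t$:

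$$
E\|\mu_t\|^2\le C_G^2C_PC_F\sum_{s=t}^{t+h}\mathcal E_{t^*-s}.
$$

As $t$ ranges over the retained dates, each index $t^*-s$ lies in $\{1,\dots,n\}$ and occurs at most $h+1$ times. Summing over the blocks proves (3.2).

**Step 5 (The three cases).** Young's convolution inequality gives

$$
\mathcal E_j\le j^{-2}\Big(\sum_lla_l\Big)^2\sum_{m<j}b_m^2,
\qquad\text{so}\qquad
\sum_{j\le n}\mathcal E_j\le2\Big(\sum_lla_l\Big)^2\sum_{m<n}\frac{b_m^2}{m+1}.
$$

This proves (a) and (b). In case (c), the inner sum defining $\mathcal E_j$ is always at most

$$
\frac Cj\sum_{m<i}(i-m)^{-\delta}(m+1)^{\delta-1}\le\frac{C'}j,
$$

as one sees by splitting at $m=i/2$. For $i>2j$, it is also at most $Ci^{-1-\delta}j^\delta$. Hence

$$
\mathcal E_j\le C\Big(j^{-1}+j^{2\delta}\sum_{i>2j}i^{-2-2\delta}\Big)\le \frac{C'}j ,
$$

and summing over $j\le n$ proves (c). $\square$

### Proof of Corollary 3.1

Let $\mathcal F_t^-$ include the first $p-2$ coordinates of $u_t$. By (2.3), Assumption 3.1(iii) holds. Theorem 3.1 gives $\mathcal I_T=O_p(K\log T)=O_p(\sqrt T)$. The pairs $(\xi_t,\epsilon_t)$ are i.i.d. with independent components, so Assumption 2.1 holds with $\Sigma=E\xi_t^2\,E\epsilon_t^2$. Since $K=o(\sqrt T)$, (2.4) holds. Apply Theorem 2.2. $\square$

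### Proof of Corollary 3.2

Take $\ell=1$. At every date $E[\xi_t\mid\mathcal G_t]=0$, and in forward folds $\mu_t=0$. Consider one of the other $\lceil K/2\rceil$ folds, with last date $e$. Put $j=e-t$ and $\Gamma_j=\sum_{i=0}^j\phi^{2i}$.

The auxiliary sample reveals $y_e$ through $X_{e+1}$. Thus $\mathcal G_t$ is generated by functions of the shocks before $t$, by the shocks after $e$, and by

$$
y_e-\phi^{j+1}y_{t-1}=\sum_{i=0}^j\phi^i\epsilon_{e-i}.
$$

Gaussian projection gives

$$
E[\epsilon_t\mid\mathcal G_t]=\frac{\phi^j}{\Gamma_j}\,(y_e-\phi^{j+1}y_{t-1}),\qquad E\|\mu_t\|^2=\frac{\phi^{2j}}{\Gamma_j}. \tag{A.6}
$$

In particular, $\mu_t$ depends only on $X_t$ and the auxiliary sample.

The last ratio equals one for $j=0$ and $1-\Gamma_{j-1}/\Gamma_j$ for $j\ge1$. Since $\Gamma_j=1+\phi^2\Gamma_{j-1}$, we have $1\le\Gamma_j/\Gamma_{j-1}\le5$. On $[1,5]$, the function $1-1/x$ lies between $(\log x)/5$ and $\log x$. The logarithms telescope, and each block has length $n$ or $n-1$. Hence

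$$
E\mathcal I_T\asymp K(1+\log\Gamma_{n-1})
$$

with universal constants. The Gaussian part of Theorem 2.2, with $\nu=\sqrt T$, completes the proof. $\square$

### Proof of Theorem 3.2

Let $U_1,U_2,U_3$ be successive groups of observations at time distances of at least $j$. Pass from their joint law $P_{123}$ to $P_1\otimes P_{23}$, then to $P_1\otimes P_2\otimes P_3$, then to $P_{13}\otimes P_2$. Each step costs at most $\beta(j)$ in total variation. The middle group is therefore within $3\beta(j)$ of being independent of the outer two.

**Step 1 (Part (a)).** Write $\mathcal G_t=\sigma(X_t,U)$, where $U$ collects the observations in (2.1). Their distance from $t$ is at least $j$, the smaller of $\ell$ and the distance from $t$ to its auxiliary sample. Take $U^*$ from Berbee's lemma, independent of $W_t$.

Choose a measurable $\varphi$ with $\|\varphi\|\le1$ and $\langle\mu_t,\varphi(X_t,U)\rangle=\|\mu_t\|$. Since $E[G_t\mid X_t]=0$,

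$$
E\|\mu_t\|=E\langle G_t,\varphi(X_t,U)-\varphi(X_t,U^*)\rangle\le2C_G\{3\beta(j)\}^{1-1/q}.
$$

Also $\|\mu_t\|_{L_q}\le C_G$. Interpolation between $L_1$ and $L_q$ gives $E\|\mu_t\|^2\le C\beta(j)^{1-2/q}$. Each distance to the auxiliary sample is at most $n$ and occurs at most twice per block. Summing proves (a).

**Step 2 (Part (b)).** It suffices to treat one row of $G_t$ and one block, with last date $e$. Its first $\ell$ and last $\lceil\sqrt T\rceil$ dates contribute $O_p(\sqrt T)$. Let $B'$ contain the remaining dates. In a forward fold, $\mu_t=0$ on $B'$.

For another fold, suppose $\sum_{t\in B'}\|\mu_t\|^2$ is not $O_p(\sqrt T)$. Construct (A.5) with $\nu=\sqrt T$, using only the dates in $B'$. Fix Borel versions of the $\mu_t$ as functions of the variables generating $\mathcal G_t$. Then $\sum_t\|\Delta_t\|^2\le3\ell\sqrt T/\gamma$ for every value of the data. By Lemma 2.1, the statistic

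$$
\Xi'=T^{-1/2}\sum_{t\in B'}G_t\Delta_t
$$

exceeds $\gamma/2$ with probability at least $\pi_0-o(1)$ along the subsequence.

Now consider the law under which $(W_s)_{s\le e}$ and $(W_s)_{s>e}$ keep their marginal laws but are independent. Under this law, $E[G_t\mid\mathcal G_t]=0$ on $B'$, and the moment bound is unchanged. Lemma 2.1 then gives $\Xi'=o_p(1)$. However, $\Xi'$ does not involve the last $\lceil\sqrt T\rceil$ observations of the block. Its two distributions therefore differ by at most $\beta(\lceil\sqrt T\rceil)\to0$, a contradiction.

**Step 3 (Part (c)).** Put $j=\lceil T^{1/4}\rceil$. By the envelope condition, dates within $j$ of their auxiliary sample contribute $O_p(j)=o_p(\sqrt T)$ to $\sum_t\|\Delta_t\|^2$. The rest of each block is within $3\beta(j)=o(1)$ of being independent of its auxiliary sample. Under independence, its contribution has conditional mean at most $n\|\hat\eta^{(k)}-\eta_0\|_{L_2(P_X)}^2=o_p(\sqrt T)$. The conditional Markov inequality completes the proof. $\square$
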